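# The Memory Cost of Reinforcement Learning with Almost Sure Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a probability one constraint on total damage, the feasible policies of a Markov decision process are described by its minimal budget. This quantity can be learned from $\tilde O(SA/\mu)$ samples, where $S$ and $A$ count states and actions and $\mu$ is the smallest transition probability. The known method stores the support of the kernel, which takes order $S^2A$ bits. We prove that this storage is necessary, and we determine the price of doing without it. For MDPs whose transitions respect a known order of the states, a learner with $M$ bits of memory and uniformly sampled state-action pairs needs
$$\tilde\Theta\Big(\frac{SA}{\mu}\sqrt{\frac{S^2A}{M}}\Big)$$
samples, for every $M$ between the size of a $Q$-table and the size of the model. For arbitrary MDPs and a bounded budget, a learner that writes $U$ bits in total needs $\tilde\Theta\big(\frac{SA}{\mu}\cdot\frac{S^2A}{U}\big)$ samples. The lower bounds are unconditional and already apply to finding one safe action. When $A$ is bounded, they also hold for learners that choose their own actions.

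**Keywords:** Constrained MDPs, Safe RL, model-free learning, memory-sample tradeoffs.

## 1 Introduction

A controller that learns while it runs can rarely keep everything it has observed. Model-free Reinforcement Learning (RL) suits this situation: each transition updates a table of values and is then discarded. When the controller must also be safe, we need to know whether the discarded data were needed to tell safe actions from unsafe ones.

Castellano et al. (2022) study Safe RL with a constraint on total damage that must hold almost surely. They show that feasibility is governed by one number per state-action pair, the *minimal budget*, and that it can be learned from $\tilde O(SA/\mu)$ samples. This bound involves neither an accuracy nor a horizon, which supports their view that feasibility is easier to learn than optimality. Their method, however, first builds a kernel. The barrier learner of Castellano et al. (2023) keeps only a table, but its guarantee worsens with the delay between an action and the resulting damage. McMahan and Zhu (2024) treat general costs by learning in an augmented MDP. None of these works settles whether the model is needed.

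For the maximization of return, it often is not. Following Strehl et al. (2006), a tabular algorithm is called model-free if it uses $o(S^2A)$ space. Such algorithms attain or approach minimax rates in many settings (Jin et al., 2018; Sidford et al., 2018; Zhang et al., 2020; Zurek and Chen, 2026). Sun et al. (2019) separate model-free from model-based RL under function approximation, using a different definition that places no restriction on tabular algorithms.

In this work we show that probability one safety is cheap to learn only if one can afford the model. Attaining $\tilde O(SA/\mu)$ samples requires $\tilde\Omega(S^2A)$ bits. Every learner with the memory of a $Q$-table loses a factor $\tilde\Omega(\sqrt S)$. If it also changes each entry only a few times, it loses a factor $\tilde\Omega(S)$. We give matching algorithms. To our knowledge, no such memory-sample tradeoff was known for almost sure constraints.

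The lower bound uses pointer chasing (Nisan and Wigderson, 1993). Hiding pointers behind a hard subproblem is due to Assadi et al. (2019). A layered version gave Assadi et al. (2024) an $\tilde\Omega(n^{1/3})$-pass bound for $k$-cores in graph streams. These arguments choose the order of the stream, whereas our samples are random and repeat. Random samples with repetition were studied by Raz and Zhan (2020) and Dinur (2023), who showed that parities are costly to compute from them. We combine the two ideas. The new step is an argument that controls all layers together, so that errors do not accumulate along the chain. Its use of single-entry deletions is related to the stability of subsampling in Blanc (2023).

**Paper outline:** Section 2 defines the learners and their resources. Section 3 contains the lower bound. Section 4 gives the matching algorithms, and Section 5 concludes.

**Proofs:** The main text contains sketches. Complete proofs are in the Appendix.

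## 2 Problem formulation

Consider an MDP with states $\{1,\dots,S\}$, actions $\{1,\dots,A\}$ and initial state $s_0=S$. Its kernel $p(s',d\mid s,a)$ gives the law of the next state and of a damage indicator $d\in\{0,1\}$. Every policy eventually reaches an absorbing terminal state, where no damage occurs. Given an integer budget $\Delta\ge0$, a policy is feasible if
$$P_\pi\Big(\sum_{t\ge0}D_{t+1}\le\Delta\Big)=1 .$$
Rewards play no role below. A *transition* is a tuple $(s,a,s',d)$ of positive probability, and we assume that every transition has probability at least $\mu$. Throughout, $S\ge5$, $A\ge2$, $\mu\le1/S$ and $\lambda=\log_2(SA)$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\lambda$ only.

The minimal budget $k_*(s,a)\in\mathbb N\cup\{\infty\}$ is the least amount of damage that some policy, started with action $a$ in state $s$, almost surely does not exceed. We use two results of Castellano et al. (2022). With
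$$(\mathcal Tk)(s,a)=\max_{(s',d):\,p(s',d\mid s,a)>0}\big[d+\min_{a'}k(s',a')\big],$$
they state that
$$k_*=\mathcal Tk_*\qquad\text{and}\qquad \mathcal T^n0\uparrow k_* .\tag{1}$$

**Definition 1 (Ordered MDP).** An MDP is *ordered* if $s'\le s$ for every transition.

Every finite-horizon MDP is ordered once time is included in the state.

**Definition 2 (Learner).** A learner has a memory of $M$ bits, initially zero, and starts from a uniformly random state. At each step an action is played and a transition is observed. From its memory and this transition, the learner draws its new memory and one of three decisions: continue, restart from a uniformly random state, or stop and answer. An *active* learner draws each action from its memory and the current state. For a *passive* learner, actions are uniformly random.

The update rule is arbitrary, and computation between samples is free. A passive learner that always restarts sees independent, uniformly distributed state-action pairs.

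**Definition 3 (Resources).** A learner is *reliable* on a class of MDPs if, on each member that has a feasible policy, it outputs an action with $k_*(s_0,a)\le\Delta$ with probability at least $2/3$. It uses $N$ *samples* if its expected number of steps is at most $N$ on each member. It has *traffic* $U$ if, in every run, the total number of memory bit flips times the address length $\lceil\log_2M\rceil$ is at most $U$.

Reliability is a weak demand. It is met by any learner that finds $k_*$, a feasible policy, or a near-optimal feasible policy. Traffic measures how much is ever written to memory. A similar measure was introduced for data streams by Jayaram et al. (2024).

## 3 Safe reinforcement learning with limited memory

Set $\alpha=A$ for passive learners and $\alpha=1$ for active ones.

**Theorem 4 (Lower bound).** There is an absolute constant $c>0$ such that the following holds for every $\Delta\ge0$ and all $M,U\ge SA$, where $U=\infty$ is allowed. If a learner with memory at most $M$ and traffic $U$ is reliable on ordered MDPs with $N$ samples, then
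$$N\ \ge\ c\,\frac{S\alpha}{\mu}\,\max\Big\{1,\ \frac1{\lambda^2}\sqrt{\frac{S^2A}{M}},\ \frac{1}{\lambda^3}\cdot\frac{S^2A}{U}\Big\}.$$
This holds even if $k_*$ is promised to take only the values $0$ and $\infty$.

The last sentence shows that approximating the budget does not help. We prove the theorem in three stages. We bound the communication needed for a pointer problem, encode that problem in $k_*$, and turn learners into protocols.

### 3.1 Following pointers from random samples

Fix positive integers $L,b,J,w$ and let $m=2^b$. The input $X$ has $LmJ$ independent uniform entries $X_{\ell,x,j}\in\mathbb F_2^w$. They are indexed by a layer $\ell\in[L]$, an address $x\in\mathbb F_2^b$ and a share $j\in[J]$. The public data $h$ consist of independent, uniformly random linear maps $h_1,\dots,h_L:\mathbb F_2^w\to\mathbb F_2^b$ and $h_{L+1}:\mathbb F_2^w\to\mathbb F_2$. Define
$$u_1=0,\qquad x_\ell=h_\ell u_\ell,\qquad u_{\ell+1}=u_\ell+\sum_{j=1}^JX_{\ell,x_\ell,j}.\tag{2}$$
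The *answer* is the bit $x_{L+1}$.

**Definition 5 (Protocol).** In round $t\in[T]$, a fresh random set $Y_t$ contains each index independently with probability $1/2$. A message $\omega_t$ is drawn from a finite set, with a law that depends only on $h$, the earlier messages, $Y_t$, and the entries indexed by $Y_t$. The output is a function of $h$ and all messages. The *cost* $B$ is the entropy, in nats, of $(\omega_1,\dots,\omega_T)$.

A protocol can follow the pointers in about $L$ rounds, or publish the whole input in a few rounds. The next lemma says that nothing is much better.

**Lemma 6 (Many rounds or high cost).** Suppose $L\ge100$, $J\ge100\ln L$ and $w\ge b+13\log_2L$. A protocol with
$$1\le T\le \frac L{50}-1\qquad\text{and}\qquad B\le10^{-9}\,\frac{LmJ}{\ln L}$$
outputs the answer with probability at most $0.62$.

*Proof sketch.* Call an entry on the path *hidden* if the transcript would have been almost as likely had that entry never been sampled. A hidden entry makes every later address look uniform. So if many of the entries preceding layer $\ell$ are hidden, only about a $1/m$ fraction of the information sent about that layer concerns the path. Few path entries can be exposed in this way. Any other exposure happens behind a frontier, which advances by one layer per round plus an amount charged to those few entries. Most of the path therefore stays hidden, and one hidden entry conceals the answer. ∎

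### 3.2 Encoding pointers in the minimal budget

State $1$ is terminal and state $2$ is denoted $\bot$. We specify each nonterminal pair by a set $\Gamma(s,a)$ of nonterminal states. Each of them is reached with probability $\mu$, and the remaining probability goes to the terminal state. We set $\Gamma(\bot,a)=\{\bot\}$. This loop is the only transition that causes damage, so $k_*(\bot,a)=\infty$.

Call $s$ *doomed* if $\min_ak_*(s,a)=\infty$. For $s>2$, the sets $\Gamma(s,a)$ will contain only lower-numbered states. By (1) and induction, $k_*\in\{0,\infty\}$ and
$$s\text{ is doomed}\iff\text{for every }a,\ \Gamma(s,a)\text{ contains a doomed state}.\tag{3}$$

One state can therefore compute the OR of two others, by giving every action both as successors. It can compute their AND by sending action $1$ to the first and all other actions to the second. The sets $\emptyset$ and $\{\bot\}$ give constants.

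To obtain negation we use the dual-rail encoding of Goldschlager (1977). A wire $z$ is represented by two states $[z=0]$ and $[z=1]$, and the doomed one is the one whose label is true. A Boolean circuit then takes two states per gate.

We build such a circuit for (2). Identify $2^{b_2}$ of the actions with $\mathbb F_2^{b_2}$, where $b_2=\lfloor\log_2A\rfloor$, and split the address as $x_\ell=(y_\ell,a_\ell)\in\mathbb F_2^{b_1}\times\mathbb F_2^{b_2}$. A decoder provides, for each $y$, a state $[y_\ell=y]$ that is doomed exactly when $y_\ell=y$.

The input $X$ enters only through the following *data states*. Let $z$ be bit $i$ of $X_{\ell,x_\ell,j}$. For $\beta\in\{0,1\}$ and $a\in\mathbb F_2^{b_2}$, put
$$\Gamma([z=\beta],a)=\big\{[y_\ell=y]:\text{ bit $i$ of }X_{\ell,(y,a),j}\text{ is }\beta\big\}\ \cup\ \big\{[a_\ell(r)=1-a(r)]:r\in[b_2]\big\}.\tag{4}$$
Any remaining action has $\Gamma=\{\bot\}$. Every action other than $a_\ell$ has a doomed successor, and $a_\ell$ has one exactly when $z=\beta$. By (3), the data states behave as their labels require.

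Finally, let $\Gamma(s_0,1)=\{[x_{L+1}=1]\}$ and $\Gamma(s_0,a)=\{[x_{L+1}=0]\}$ for $a\ne1$. Call the resulting MDP $\mathcal M(h,X)$. It always has a feasible policy, and any feasible action at $s_0$ reveals the answer.

**Lemma 7 (Size of the encoding).** There are absolute constants $c_1,c_2>0$ with the following property. For every integer $100\le L\le c_1S/\lambda^2$, there are $b$ and $J$ such that, with $w=\lceil14\lambda\rceil$, the conditions of Lemma 6 on $J$ and $w$ hold, every $\mathcal M(h,X)$ is an ordered MDP with $S$ states, and
$$10^{-9}\,\frac{LmJ}{\ln L}\ \ge\ c_2\,\frac{S^2A}{L\lambda^2}.$$

*Proof sketch.* Each layer receives about $S/L$ states, which carry about $(S/L)^2A$ bits in their transitions. ∎

### 3.3 From learners to protocols

**Lemma 8 (Simulation).** Take the parameters of Lemma 7 and let $q=2w\mu/(S\alpha)$. For every integer $T\ge300Nq$, a learner as in Theorem 4 yields a $T$-round protocol with success probability at least $0.65$ and cost at most $\min\{TM,2U\}+T(\log_2S+3)$.

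*Proof sketch.* No state other than the terminal one is ever entered with probability above $1/S$. Hence the learner touches each entry of $X$ at rate $O(q)$, whatever it does. A random half of the entries is enough to simulate about $1/q$ steps, after which the memory is sent as a message. ∎

Theorem 4 follows by taking the largest $L$ for which the cost in Lemma 8 falls below the threshold in Lemma 6.

## 4 Sample complexity for learning with limited memory

We now give passive learners that match Theorem 4. Assume $\Delta\le S$. Both learners output the whole table $\min\{k_*,\Delta+1\}$, which identifies the safe actions for every state and every remaining budget.

They work in *epochs*. During an epoch the learner restarts before every step. After each step it increments a counter with probability $\mu/(SA)$, and the epoch ends when the counter reaches a sufficiently large multiple of $\lambda$. An epoch takes $O(\lambda SA/\mu)$ samples in expectation and, with high probability, shows every transition.

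To *relax* a transition $(s,a,s',d)$ is to set
$$k(s,a)\leftarrow\max\big\{k(s,a),\ \min\{\Delta+1,\ d+\min_{a'}k(s',a')\}\big\}.$$

> **Algorithm 1: Windowed budget iteration**
> **Input:** window length $g$.
> 1. Set $k\leftarrow0$ and split the states into consecutive windows of length at most $g$.
> 2. For each window, in increasing order, run one epoch. Relax each observed transition from the window to a lower window. Store each observed transition inside the window.
> 3. After each epoch, relax the stored transitions until $k$ stops changing, then discard them.

**Theorem 9 (Upper bound for memory).** There is an absolute constant $C$ such that the following holds for $CSA\lambda\le M\le S^2A$. On ordered MDPs, Algorithm 1 with a suitable $g$ uses $M$ bits, succeeds with probability at least $2/3$, and takes $O\big(\lambda\frac{SA}\mu\sqrt{S^2A/M}\big)$ samples.

*Proof sketch.* A window takes $2g^2A$ bits, and there are $\lceil S/g\rceil$ windows. ∎

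Without an order, we find the pairs with $k_*\ge j$ for one $j$ at a time, by *marking* them. A state is *lost* when all its pairs are marked. Let $\mathrm{In}(s)$ be the set of unmarked pairs with a transition to $s$. The learner keeps a sample of each $\mathrm{In}(s)$ and doubles the sampling rate as that set shrinks.

> **Algorithm 2: Budget iteration with predecessor lists**
> **Input:** list length $g$.
>
> Let $I=\lceil\lambda\rceil$. For $0\le i\le I$, draw a set $\mathcal P_i$ that contains each pair independently with probability $2^{-i}$. Then, for $j=1,\dots,\Delta+1$:
> 1. Unmark all pairs. In one epoch, mark those with a damaging transition to a state that was lost in stage $j-1$. (In stage $0$ every state is lost.) Give each state level $i(s)=I+1$ and an empty list.
> 2. While some states have $i(s)>0$ and fewer than $g$ unmarked listed pairs, decrease their levels by one and use one epoch to replace their lists by $\mathrm{In}(s)\cap\mathcal P_{i(s)}$. Abort if a list exceeds $8g$ pairs.
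> 3. Take the lowest-numbered lost state $s$ not yet processed, and end the stage if there is none. Mark its listed pairs. If $i(s)=0$, repeat step 3. Otherwise use one epoch to mark all pairs leading to $s$, and go to step 2.
>
> **Output:** for each pair, the number of stages in which it was marked.

**Theorem 10 (Upper bound for traffic).** There is an absolute constant $C$ such that the following holds for $CSA\lambda^4\le U\le S^2A$. On arbitrary MDPs, Algorithm 2 with a suitable $g$ has memory at most $U$ and traffic $(\Delta+1)U$. It succeeds with probability at least $2/3$ and takes $O\big((\Delta+1)\lambda^5\frac{SA}\mu\cdot\frac{S^2A}U\big)$ samples.

*Proof sketch.* Each return to step 2 follows the marking of at least $g$ pairs, and each list is rebuilt $O(\lambda)$ times per stage. ∎

Theorems 4, 9 and 10 together determine both tradeoffs.

**Corollary 11 (Optimal tradeoffs).** Consider passive learners, or active learners with bounded $A$. For $M$ and $U$ in the ranges above, up to constant factors, the least number of samples of a reliable learner is

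- $\tilde\Theta\big(\frac{SA}\mu\sqrt{S^2A/M}\big)$ on ordered MDPs with memory $M$;
- $\tilde\Theta\big(\frac{SA}\mu\cdot S^2A/U\big)$ on arbitrary MDPs with traffic $U$, when $\Delta$ is bounded.

**Remark 12 (Building a kernel is necessary).** In the setting of Corollary 11, a learner that uses $\tilde O(SA/\mu)$ samples needs $\tilde\Omega(S^2A)$ bits, even to output one action. A learner that keeps a barrier table, and changes each entry at most polylogarithmically often, has traffic $\tilde O(SA)$. It therefore needs $\tilde\Omega(S^2A/\mu)$ samples. For such learners, no choice of update rule removes the worst-case cost of delayed damage.

**Remark 13 (Scope).** The hard instances rely on the constraint being exact. An unsafe action may exceed the budget with exponentially small probability in one episode, although it does so almost surely under indefinite repetition. Theorem 4 thus says nothing about constraints enforced up to a fixed tolerance.

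It also does not cover a generative model that can be queried at will. Such a model reveals the support of any chosen pair with $\tilde O(1/\mu)$ samples. A polynomial loss there would be a time-space lower bound for a decision problem, far beyond those we know of (Beame et al., 2003).

## 5 Conclusions

The low sample complexity of probability one safety depends on storing a model. On ordered MDPs the number of samples scales as the inverse square root of the memory, all the way from a $Q$-table to the full kernel. On arbitrary MDPs with a bounded budget it scales as the inverse of the total amount written.

Two gaps remain. For arbitrary MDPs with a bounded budget, the loss due to memory alone lies between $\sqrt{S^2A/M}$ and $S^2A/M$. For active learners, our upper and lower bounds differ by a factor $A$.

## Appendix

### Proof of Lemma 6

Let $\mathcal F_t$ be generated by $(h,X,\omega_1,\dots,\omega_t)$, and put $\gamma=L^{-6}$. A *position* is a pair $(\ell,j)\in[L]\times[J]$. Its index is $e=(\ell,x_\ell,j)$.

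**Step 1: one missing entry randomizes the rest of the path.** Fix a position in layer $\ell'$, with index $e$. Let $V=X_e$, and let $W$ consist of $h$ and all other entries. The index $e$ is determined by $h$ and the earlier layers, so $V$ is uniform and independent of $W$.

For $\ell'<\ell\le L+1$, let $\delta_\ell(W)$ be the total variation distance between the law of $x_\ell$ given $W$ and the uniform law. We claim that
$$\mathbb E\,\delta_\ell(W)\le\gamma.\tag{5}$$

This is the leftover hashing argument of Impagliazzo et al. (1989). Run (2) twice, with the same $W$ and independent values of $V$. The two values of $u_{\ell'+1}$ agree with probability $2^{-w}$. Suppose the two values of $u_r$ differ, for some $r>\ell'$. If their addresses agree, the values of $u_{r+1}$ still differ. If not, they agree with probability $2^{-w}$, because layer $r$ is fresh.

Hence the two values of $u_\ell$ agree with probability at most $L2^{-w}$. Let $m'\le m$ be the size of the codomain of $h_\ell$. Since $h_\ell$ is independent of both values, the two addresses $x_\ell$ agree with probability at most $1/m'+L2^{-w}$. A law on $m'$ points with collision probability $\kappa$ is within $\frac12\sqrt{m'\kappa-1}$ of uniform. Jensen's inequality gives $\mathbb E\,\delta_\ell\le\frac12\sqrt{mL2^{-w}}\le\gamma$.

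**Step 2: hidden positions.** Fix a position and its $W$. For a transcript $\omega$ of length $t$, let $F_t(v,\omega)$ be its probability when $V=v$. Let $F_t^-(\omega)$ be its probability in the modified experiment in which $e$ is removed from every sampled set. This is a probability law on transcripts, and it does not depend on $v$. Define
$$\mathcal V_t=\big\{v:\ 0.9\,F_r(v,\omega_{\le r})\le F^-_r(\omega_{\le r})\le1.1\,F_r(v,\omega_{\le r})\ \text{ for all }r\le t\big\}.$$
This set depends only on $W$ and $\omega_{\le t}$, and it shrinks with $t$. Call it *large* if $|\mathcal V_t|>2^w/100$.

The position is *hidden* at time $t$ if $V\in\mathcal V_t$ and $\mathcal V_t$ is large. Otherwise it is *exposed*. This status is $\mathcal F_t$-measurable. All positions are hidden at time $0$, and an exposed position stays exposed.

Given $W$, consider the transcripts at which $\mathcal V_t$ first stops being large. They form a prefix-free family, so their total $F^-$-mass is at most $1$. The probability that such a transcript $\omega$ occurs with $V\in\mathcal V_t$ is at most $\frac1{100}F^-_t(\omega)/0.9$. Therefore
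$$P\big(\text{for some }t,\ V\in\mathcal V_t\text{ and }\mathcal V_t\text{ is not large}\big)\le\tfrac1{90}.\tag{6}$$

**Step 3: the information budget.** Let $Y_t^{<\ell}$ be the part of $Y_t$ in layers below $\ell$. Define
$$\phi_t(\ell,x)=\sum_{j=1}^J\mathrm I\big(\mathbf 1\{(\ell,x,j)\in Y_t\};\ \omega_t\ \big|\ \mathcal F_{t-1},Y_t^{<\ell}\big),\qquad\bar\phi_t(\ell)=\frac1m\sum_x\phi_t(\ell,x).$$
Here mutual information is computed under the conditional law, without averaging over the conditioning. Thus $\phi_t(\ell,x)$ is a random variable with values in $[0,J]$.

The indicators are independent. So $\sum_x\phi_t(\ell,x)$ is at most the information between $\omega_t$ and all of layer $\ell$ of $Y_t$, under the same conditioning. By the chain rule, the expectations of these terms sum over $\ell$ to at most the entropy of $\omega_t$ given the earlier messages. Summing over $t$,
$$\sum_{t,\ell}\mathbb E\,\bar\phi_t(\ell)\le B/m.\tag{7}$$

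We will also use the following fact. The function $\phi_t(\ell,\cdot)$ depends on the layers of $X$ below $\ell$ only through the entries indexed by $Y_t^{<\ell}$, because the other entries of those layers do not enter the law of $\omega_t$.

**Step 4: a hidden position protects later layers.** Fix $t$, a layer $\ell$, and a position in an earlier layer, with index $e$. Let $\mathcal E$ be the event that this position is hidden at time $t-1$ and $e\notin Y_t$. We claim that
$$\mathbb E\big[\phi_t(\ell,x_\ell)\mathbf 1_{\mathcal E}\big]\le123\,\mathbb E\,\bar\phi_t(\ell)+2J\gamma.\tag{8}$$

Condition on $W$ and on a value of $Y_t^{<\ell}$ that omits $e$. This does not affect the law of $(V,\omega_{<t})$ given $W$. By Step 3, the function $\phi_t(\ell,\cdot)$ now depends on the earlier transcript $\omega$ but not on $V$. Write it as $\phi^\omega$, with mean $\bar\phi^\omega$.

For $v\in\mathcal V_{t-1}$ we have $F_{t-1}(v,\omega)\le F^-_{t-1}(\omega)/0.9$. With $v$ uniform, the conditional expectation in (8) is therefore at most
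$$\frac1{0.9}\sum_{\omega:\ \mathcal V_{t-1}\text{ large}}F^-_{t-1}(\omega)\,\mathbb E_v\,\phi^\omega(x_\ell(v))\ \le\ \frac1{0.9}\sum_{\omega:\ \mathcal V_{t-1}\text{ large}}F^-_{t-1}(\omega)\,\bar\phi^\omega+\frac{J\delta_\ell(W)}{0.9}.$$

When $\mathcal V_{t-1}$ is large, $F^-_{t-1}(\omega)\le110\,\mathbb E_vF_{t-1}(v,\omega)$. The quantity $\mathbb E_vF_{t-1}(v,\omega)$ is the true probability of $\omega$ given $W$. So the first term is at most $123$ times the conditional expectation of $\bar\phi_t(\ell)$. Averaging and applying (5) proves (8).

**Step 5: covered layers.** Say that layer $\ell$ is *covered* at time $t$ if, for some $1\le r<\ell$, at least half of the positions in layers $r,\dots,\ell-1$ are hidden at time $t$. An uncovered layer stays uncovered. Let $\mathcal C_{t,\ell}\in\mathcal F_{t-1}$ be the event that $\ell$ is covered at time $t-1$. Put
$$G=\sum_{\ell'<\ell}\sum_{j=1}^J\frac{\mathbf 1\{(\ell',j)\text{ is hidden at time }t-1\text{ and its index is not in }Y_t\}}{J(\ell-\ell')}.$$
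The weights in this sum add up to at most $\sum_{i<L}1/i\le2\ln L$.

On $\mathcal C_{t,\ell}$, the covering layers contain $n\ge J(\ell-r)/2\geq J/2$ hidden positions. Their indices are omitted from $Y_t$ independently with probability $1/2$. By Hoeffding's inequality, at least $n/4$ are omitted, except with probability $e^{-n/8}\le e^{-J/16}\le\gamma$. In that case $G\ge1/8$. Applying (8) to each term of $G$ gives
$$\mathbb E\big[\phi_t(\ell,x_\ell)\mathbf 1_{\mathcal C_{t,\ell}}\big]\le16\ln L\,\big(123\,\mathbb E\,\bar\phi_t(\ell)+2J\gamma\big)+J\gamma.\tag{9}$$

**Step 6: few positions are exposed while covered.** Call $(\ell,j)$ *early* if, for some $t\in[T]$, it is exposed at time $t$ and $\mathcal C_{t,\ell}$ holds. Let $\Lambda$ be the number of early positions.

Fix a position with index $e$, and let $Z_t=F_t^-(\omega_{\le t})/F_t(V,\omega_{\le t})$. By Bayes' rule,
$$Z_t=Z_{t-1}(1+\xi_t),\qquad \xi_t=2P(e\notin Y_t\mid\mathcal F_t)-1 .$$
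So $Z_t$ is a martingale with $Z_0=1$. Pinsker's inequality gives
$$\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\le2\,\mathrm I\big(\mathbf 1\{e\in Y_t\};\omega_t\mid\mathcal F_{t-1}\big).$$
The indicator is independent of $Y_t^{<\ell}$, so conditioning on $Y_t^{<\ell}$ can only increase this information on average. Summed over the $J$ positions of layer $\ell$, the left side is thus at most $2\,\mathbb E[\phi_t(\ell,x_\ell)\mid\mathcal F_{t-1}]$.

Let $\tau$ be the first time $t\geq 0$ at which $|Z_t-1|>0.1$, or layer $\ell$ is uncovered, or $t=T$. If the position is early, then either the event in (6) occurs or $|Z_\tau-1|>0.1$. On $\{t\le\tau\}$ we have $Z_{t-1}\le1.1$, and $\mathcal C_{t,\ell}$ holds. Chebyshev's inequality and orthogonality of martingale increments give
$$P(|Z_\tau-1|>0.1)\le100\,\mathbb E(Z_\tau-1)^2\le121\sum_t\mathbb E\big[\xi_t^2\mathbf 1_{\mathcal C_{t,\ell}}\big].$$

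Sum over all positions and apply (6), (9) and (7):
$$\mathbb E\Lambda\le\frac{LJ}{90}+242\Big(1968\,\frac{B\ln L}{m}+TLJ\,(32\ln L+1)\gamma\Big)\le0.012\,LJ.\tag{10}$$
The last inequality uses the bound on $B$, together with $T\le L$ and $L\ge100$.

**Step 7: most positions stay hidden.** Let $f_t$ be the largest layer that is uncovered at time $t$. Layer $1$ is never covered, so $f_t$ is well defined. It is nondecreasing, and $f_0=1$.

A position above layer $f_{t-1}$ that is exposed at time $t$ is early. Suppose $f_t>f_{t-1}+1$. Since $f_t$ is uncovered at time $t$, more than half of the positions in the layers strictly between $f_{t-1}$ and $f_t$ are exposed, and hence early. These ranges of layers are disjoint for different $t$. Therefore
$$f_T\le1+T+2\Lambda/J.$$

Every position exposed at time $T$ is early or lies in a layer at most $f_T$. So there are at most $J(T+1)+3\Lambda$ of them. By (10), their expected number is at most $0.056\,LJ$. Hence some fixed position is exposed at time $T$ with probability at most $0.056$.

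**Step 8: conclusion.** Fix that position. By (5), the probability that it is hidden at time $T$ and the output is correct is at most
$$\frac1{0.9}\,\mathbb E_W\sum_\omega F_T^-(\omega)\,P_v\big(x_{L+1}(v)=\mathrm{output}(h,\omega)\big)\le\frac{1/2+\gamma}{0.9}.$$
The success probability is at most $0.056+(1/2+\gamma)/0.9<0.62$. ∎

### Proof of Lemma 7

Write $n=2^{b_1}$. One layer uses $O(bw)$ states to compute $x_\ell$ and $O(n)$ states for the decoder, which is a binary tree of AND gates. It also uses $2Jw$ data states and $O(Jw)$ states to compute $u_{\ell+1}$. Including $h_{L+1}$ and the three special states, the total is at most $C_0L(bw+n+Jw)$ for an absolute constant $C_0\geq 1$.

Let $n$ be the largest power of two not exceeding $S/(3C_0L)$, and let $J=\lfloor S/(3C_0Lw)\rfloor$. Then $b=b_1+b_2\le\lambda$, so $w\ge b+13\log_2L$. If $c_1$ is small enough, the bound $L\le c_1S/\lambda^2$ gives $n\ge2$, $J\ge100\ln L$ and $C_0Lbw\le S/3$. Hence at most $S$ states are used.

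Add states with $\Gamma=\emptyset$ to reach exactly $S$. Number the states in circuit order, with $s_0$ last. The MDP is then ordered. Each nonterminal pair reaches the terminal state with probability at least $1-(S-1)\mu\ge\mu$. So every transition has probability at least $\mu$, and every policy terminates.

Finally, $m\ge nA/2=\Omega(SA/L)$, $J=\Omega(S/(L\lambda))$ and $\ln L\le\lambda$. This gives the stated inequality. ∎

### Proof of Lemma 8

The address and decoder wires are outputs of ordinary gates. So no successor of a data state is a data state.

A transition from the data state in (4) can be generated in two stages. First draw a candidate successor. Each decoder state $[y_\ell=y]$ and each of the $b_2$ listed states $[a_\ell(r)=1-a(r)]$ has probability $\mu$, and the terminal state has the remaining probability. If the candidate is $[y_\ell=y]$, then *consult* the entry $X_{\ell,(y,a),j}$. Move to the candidate if bit $i$ equals $\beta$, and to the terminal state otherwise. Any other candidate is accepted. The input $X$ is used nowhere else.

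**Moves.** Split a run into *operations*. An operation is either a restart, or one step together with the learner's update and decision. There are at most $2N$ operations in expectation.

A *configuration* consists of the memory and a location. The location is the current state, a pending restart, or a halt with one of the two answers implied by the output. A *move* starts from a location that is not a data state. It performs one operation, followed by a second if the new location is a data state. It therefore ends at a location that is not a data state, and it consults at most one entry.

Let $q_e$ be the probability that the next move consults index $e=(\ell,(y,a),j)$. It depends on $h$ and the configuration, but not on $X$. For this to happen:

- the first operation must lead to one of $2w$ data states, which has probability at most $2w/S$ because $\mu\le1/S$;
- action $a$ must be played, which has conditional probability at most $1/\alpha$;
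- the candidate must be $[y_\ell=y]$, which has conditional probability $\mu$.

Hence $q_e\le q$.

**Clocks.** Give each index an independent Poisson clock of rate $1$. To generate a move, accept each ring of clock $e$ with probability $q_e/q$. Also run a private clock of rate $(1-\sum_eq_e)/q$, whose rings are always accepted.

The first accepted ring comes after an exponential time of mean $q$, and it belongs to $e$ with probability $q_e$. At that moment, draw the move from its conditional law given that it consults $e$. If the private clock rang, condition instead on consulting nothing. This reproduces the law of the learner's run exactly, and it reads an entry only when its clock rings.

**Rounds.** Let round $t$ be the time interval $((t-1)\ln2,\,t\ln2]$, and let $Y_t$ be the set of clocks that ring in it. These sets have the law required by Definition 5. Given $Y_t$, the ring times can be drawn privately. By memorylessness, the round can be simulated from $h$, its initial configuration, $Y_t$ and the entries indexed by $Y_t$. Its message is the final configuration.

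The learner halts by time $2Nq$ in expectation. By Markov's inequality, it halts within $T\ge300Nq$ rounds with probability at least $0.99$. The protocol therefore succeeds with probability at least $2/3-0.01>0.65$.

A location takes at most $\log_2S+2$ bits. The memories can be written out in $TM$ bits. Alternatively, list in each round the addresses at which the memory has changed, with one flag bit per address and one end bit per round. This takes at most $2U+T$ bits. Entropy is at most the length of either encoding. ∎

### Proof of Theorem 4

**The first term.** Take a uniform secret bit $z$ and two data states $[z=0]$ and $[z=1]$. Set $\Gamma([z=\beta],1)=\{\bot\}$ if $z=\beta$, and $\emptyset$ otherwise. All other actions at these states have $\Gamma=\{\bot\}$. Connect $s_0$ to the two states as in Section 3.2.

As in the proof of Lemma 8, a move consults $z$ with probability at most $2\mu/(S\alpha)$. Until the first consultation the run is independent of $z$. So $2/3\le1/2+4N\mu/(S\alpha)$, which gives $N\ge S\alpha/(24\mu)$.

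**The other two terms.** Let $c_3=\min\{1,c_1,c_2/3\}$, and suppose an integer $L\ge100$ satisfies
$$\min\{LM,U\}\le c_3\,\frac{S^2A}{L\lambda^2}.\tag{11}$$
The left side is at least $SA$. Hence $L\le c_3S/\lambda^2$, and Lemma 7 applies.

Take $T=\lfloor L/50\rfloor-1\ge L/200$. Since $\lambda>3$, we have $T(\log_2S+3)\le2L\lambda\le S$. If $T\ge300Nq$, then Lemma 8 gives a protocol with success probability at least $0.65$ and cost at most
$$3\min\{LM,U\}\le c_2\frac{S^2A}{L\lambda^2}\le10^{-9}\frac{LmJ}{\ln L}.$$
This contradicts Lemma 6. Therefore
$$N>\frac{T}{300q}=\Omega\Big(\frac{S\alpha}{\mu}\cdot\frac L\lambda\Big).$$

Condition (11) holds for each of the choices
$$L=\Big\lfloor\frac1\lambda\sqrt{c_3S^2A/M}\Big\rfloor\qquad\text{and}\qquad L=\Big\lfloor\frac{c_3S^2A}{U\lambda^2}\Big\rfloor,$$
whenever it is at least $100$. These give the second and third terms. If a choice is below $100$, the corresponding term is bounded by an absolute constant and is covered by the first term. All MDPs used have $k_*\in\{0,\infty\}$. ∎

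### Completeness of epochs

Let $\theta=\mu/(SA)$. At each step a given transition appears with probability at least $\theta$, independently of the counter. The probability that it does not appear up to and including the next increment is at most
$$\sum_{i\ge1}\theta(1-\theta)^{2i-1}=\frac{1-\theta}{2-\theta}\le\frac12 .$$
An epoch with $n_0$ increments therefore misses some transition with probability at most $2S^2A\,2^{-n_0}$. Its expected length is $n_0/\theta$.

Both algorithms use a number of epochs polynomial in $SA$. With $n_0=O(\lambda)$, all epochs are *complete*, meaning that they show every transition, with probability at least $0.9$. The counter causes $O(\lambda)$ flips per epoch.

### Proof of Theorem 9

Take $g=\lfloor\sqrt{M/(4A)}\rfloor$. The transitions inside a window occupy $2g^2A\le M/2$ bits. The table and counters occupy $O(SA\lambda)\le M/2$ bits. There are $\lceil S/g\rceil=O(\sqrt{S^2A/M})$ epochs, which gives the sample bound.

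By (1), relaxations preserve $k\le\min\{k_*,\Delta+1\}$. Assume all epochs are complete. Since the MDP is ordered, every transition from a window ends in that window or a lower one. Once a window is finished, relaxing any of its transitions changes nothing. This remains true afterwards, because the entries of that window and of lower windows are never changed again.

The final table is thus unchanged by every relaxation. Induction on $n$ gives $k\ge\min\{\mathcal T^n0,\Delta+1\}$. Letting $n\to\infty$ and using (1) yields $k=\min\{k_*,\Delta+1\}$. ∎

### Proof of Theorem 10

**Correctness.** Let $\mathcal U_j=\{(s,a):k_*(s,a)\ge j\}$. Call a state lost for a set of pairs if all its pairs belong to that set. For $j\ge1$, we claim that $\mathcal U_j$ is the smallest set $\mathcal U$ containing every pair that has

- a damaging transition to a state lost for $\mathcal U_{j-1}$, or
- any transition to a state lost for $\mathcal U$.

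The set $\mathcal U_j$ has this property because $k_*=\mathcal Tk_*$. Conversely, let $\mathcal U$ have it. We show by induction on $n$ that $(\mathcal T^n0)(s,a)\ge j$ implies $(s,a)\in\mathcal U$. Take a transition attaining the maximum in $\mathcal T$. If $d=1$, its target is lost for $\mathcal U_{j-1}$, since $\mathcal T^{n-1}0\le k_*$. If $d=0$, its target is lost for $\mathcal U$ by induction. The claim follows from (1).

If all epochs are complete and the algorithm does not abort, processing $s$ marks exactly the pairs leading to $s$. Indeed, $\mathcal P_0$ contains every pair, so a list at level $0$ is exhaustive. Stage $j$ therefore computes $\mathcal U_j$.

**Aborting is unlikely.** With complete epochs, lost states are processed in an order determined by the MDP alone. So in each stage, the marked set at the start of step 2 is one of at most $S+1$ sets that do not depend on the $\mathcal P_i$.

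Fix such a set, a state $s$ and a level $i\le I$, and put $\mathcal P_{I+1}=\emptyset$. An overflow at level $i$ requires both
$$|\mathrm{In}(s)\cap\mathcal P_{i+1}|<g\qquad\text{and}\qquad|\mathrm{In}(s)\cap\mathcal P_i|>8g.$$
If $2^{-i}|\mathrm{In}(s)|\le4g$, the second event has probability at most $e^{-4g/3}$ by the Chernoff bound. Otherwise $i<I$, the first count has mean above $2g$, and the first event has probability at most $e^{-g/4}$.

There are at most $(\Delta+1)(S+1)S(I+1)$ such choices. So if $g$ is at least a large multiple of $\lambda$, an overflow has probability at most $0.1$. The algorithm succeeds with probability at least $0.8$.

**Resources.** The following counts hold in every run. When step 2 ends, each state with $i(s)>0$ has at least $g$ unmarked listed pairs. A return to step 2 therefore follows the marking of at least $g$ pairs. So step 2 is entered at most $1+SA/g$ times per stage, each time for at most $I+1$ epochs. The total number of epochs is $O((\Delta+1)\lambda(1+SA/g))$.

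The table, the sets $\mathcal P_i$ and the lists take $O((SA+gS)\lambda)$ bits. In each stage a pair is marked at most once and a list is rebuilt at most $I+1$ times. A stage thus causes $O((SA+gS)\lambda^2)$ flips, and addresses have $O(\lambda)$ bits.

Take $g=\lfloor c'U/(S\lambda^3)\rfloor$ for a small absolute constant $c'$. For $C$ large, this $g$ is at least the required multiple of $\lambda$, the memory is at most $U$, and the traffic is at most $(\Delta+1)U$. There are $O((\Delta+1)\lambda^4S^2A/U)$ epochs, each of expected length $O(\lambda SA/\mu)$. ∎
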